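# Rounding Errors and the Size of Decision Diagrams for Product States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-terminal binary decision diagrams (MTBDDs) with floating-point leaves are often larger than their exact counterparts. We determine how large this effect can be for a very simple system: $n$ independent coin tosses, or the same real rotation applied to each of $n$ qubits. The exact diagram has $O(n^2)$ nodes. We assume $b$-bit significands, an unbounded exponent range and no merging threshold. If the gates are applied from the root variable downwards, the computed diagram has at most $(n+1)^3$ nodes. If they are applied in the opposite order, the worst case over all gates is $2^{\,n-\Theta(\sqrt{n/\log n})}$ nodes for every $b\ge Cn^3\log n$, where $C$ is a constant. The blow-up is also typical: for every $b\ge Cn^3$, a random gate from an interval that avoids countably many exceptional parameters gives $2^{\Omega(n)}$ nodes with high probability. Explicit gates give $2^{\Omega(n)}$ nodes from $b=3\log n+O(1)$ onwards. In IEEE double precision, 333 tosses of a coin with bias $0.5000000005$ produce at least $2^{110}$ nodes, where exact arithmetic produces 55,945.

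## 1 Introduction

Decision diagrams (DDs) make large probability distributions and quantum states manageable by storing equal sub-vectors once. With floating-point values, sub-vectors that should be equal may differ in their last bits, and the sharing is lost. This loss has been reported repeatedly [2,10,11,14].

Brand, Quist, van Dijk and Laarman [2] analyze matrix-vector multiplication with MTBDDs in terms of the number of variables $n$, the rounding error $\varepsilon$, and a threshold $\delta$ below which leaves are merged. They show that it is numerically stable for probabilistic and quantum systems when $\delta=0$ or $\delta\in O(2^{-n})$. Their guarantees concern the error only. In their experiments, $\delta=0$ gives accurate results but inflated diagrams, in both single and double precision.

This leaves open how much damage rounding can do on its own. One might expect little as long as the circuit is shallow, no cancellation occurs and the precision is high. We therefore ask: *how large is the floating-point MTBDD of a product state?* We consider one layer of identical gates, each of which tosses a coin or rotates a qubit. Every entry of the result is a product of $n$ positive numbers and has relative error at most about $2n\varepsilon$. The exact diagram has $O(n^2)$ nodes.

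The answer depends on the order in which these commuting gates are applied. For $\delta=0$, $b$-bit significands and unbounded exponents, we prove the following.

1. In *root-first* order, the diagram has at most $(n+1)^3$ nodes, for every gate and every precision.
2. In *leaf-first* order, the worst-case size is $2^{\,n-\Theta(\sqrt{n/\log n})}$ for every $b\ge Cn^3\log n$. Rounding can remove all sharing outside the bottom $\Theta(\sqrt{n/\log n})$ levels.
3. Fix a compact interval of gates on which the ratio of the two gate entries is never a power of two. For every $b\ge Cn^3$, all but an exponentially small fraction of these gates give $2^{\Omega(n)}$ nodes in leaf-first order. The same holds for almost all gate orders.
4. Explicit coins and rotations give $2^{\Omega(n)}$ nodes in leaf-first order whenever $b\ge 3\log n+C$. A precision of $\Omega(\log n)$ bits is necessary for this.

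The lower bounds have no upper limit on $b$, so adding bits does not remove the blow-up. We also derive a lower bound for positive thresholds $\delta<2^{-b}$. We make no claim about larger thresholds, or about edge-valued DDs, which store a product state with one node per variable.

## 2 Preliminaries

Logarithms are in base 2, and $\mathbb T=\mathbb R/\mathbb Z$.

### 2.1 MTBDDs

An MTBDD [1,6] represents a function on $\{0,1\}^n$, or equivalently a vector of length $2^n$. We order the variables as $x_1\prec\dots\prec x_n$, with $x_1$ at the root. A *sub-function at depth $k$* is obtained by fixing $x_1,\dots,x_k$. The nodes of the reduced MTBDD, including its leaves, correspond to the distinct sub-functions at depths $0,\dots,n$ [13]. Their number is the *size* of the diagram.

### 2.2 Floating-Point Values

A positive float of precision $b\ge2$ has the form $M2^e$ with integers $2^{b-1}\le M<2^b$ and $e$. We call $M$ its significand. The exponent is unbounded. We write $\mathrm{fl}$ for rounding to nearest with ties to even, and put $\varepsilon=2^{-b}$.

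The map $\mathrm{fl}$ is monotone, commutes with scaling by powers of two, and has relative error at most $\varepsilon$. Consecutive positive floats have ratio at least $1/(1-\varepsilon)$.

### 2.3 Earlier Work on Rounding Errors

The trade-off between accuracy and compactness of quantum DDs was studied experimentally in [10,14], and for MTBDDs in [2]. Quist, Coopmans and Laarman [11] give a two-qubit example in which rounding enlarges an edge-valued DD from three nodes to four. They then prove size bounds for exact arithmetic. Bryant [3] proves that floating-point evaluation is accurate for weighted model counting with nonnegative weights. We know of no earlier superpolynomial lower bound for the effect of rounding on a product state.

Graillat, Lefèvre and Muller [8] use factors close to 1 to construct products with nearly maximal error. Our explicit instances use such factors too. The distribution of a rounding error on random input is studied in [4]. Our proofs also use random designs for coin weighing [5], a Fourier bound on point probabilities in the style of Halász [9], and Gordin's martingale method [7].

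## 3 Size Analysis

### 3.1 Framework

**Gates.** We consider two families of $2\times2$ matrices, specified by their first column $(p,q)^\intercal$:

- *coins*, which are stochastic, with $(p,q)=(1-\theta,\theta)$ and $0<\theta<1$;
- *rotations*, which are unitary, with $(p,q)=(\cos\theta,\sin\theta)$ and $0<\theta<\pi/2$.

The stored entries are $\hat p_0=\mathrm{fl}(p)$ and $\hat p_1=\mathrm{fl}(q)$.

**Simulation.** We start from $(1,0,\dots,0)^\intercal$ and apply the gate once to each variable, by gate-by-gate MTBDD multiplication as in [2, Alg. 3]. Step $t$ acts on $x_{\sigma(t)}$, where $\sigma$ is a permutation. Except in Sec. 3.4, we take $\delta=0$.

Each sum formed during a multiplication has at most one non-zero term, so it is exact. The computed entry at $x$ is therefore $y(a)$ for the word $a=x_{\sigma(1)}\cdots x_{\sigma(n)}$, where
$$y(\text{empty word})=1,\qquad y(a_1\cdots a_t)=\mathrm{fl}\big(y(a_1\cdots a_{t-1})\,\hat p_{a_t}\big).\tag{1}$$
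For $p\neq q$, the exact diagram has $(n+1)(n+2)/2$ nodes.

**Gate orders.** The order $\sigma(t)=t$ is *root-first*, and $\sigma(t)=n+1-t$ is *leaf-first*. Leaf-first order also arises when a Kronecker power is built by repeatedly putting a new variable on top. The *displacement* of an order is
$$w(\sigma)=\max_k\big|\{t\le k:\sigma(t)>k\}\big|.$$
It is $0$ for root-first and $\lfloor n/2\rfloor$ for leaf-first order. For a uniformly random order, it is at least $n/5$ with probability $1-o(1)$.

### 3.2 Size Bounds

The three theorems below are proved in Appendix A. They hold for both families of gates.

**Theorem 1.** *For all $n$, $b$ and $\theta$, the computed MTBDD has*

- *(a) at most $(n+1)(2n+1)$ leaves, in every gate order;*
- *(b) at most $(n+1)^3$ nodes in root-first order;*
- *(c) at most $(n+1)^3\,2^{2^b}$ nodes in leaf-first order.*

By (a), any blow-up takes place among the internal nodes. By (c), exponential size in leaf-first order requires $b\ge\log n-O(1)$. Once enough bits are available, the worst case is close to a complete tree.

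**Theorem 2 (worst case).** *There is a constant $C$ such that the following holds in leaf-first order for all $n\ge C$.*

- *(a) For all $b$ and $\theta$, the size is at most $2^{\,n-\frac13\sqrt{n/\log n}+2}$.*
- *(b) For every $b\ge Cn^3\log n$, there is a $\theta$ for which the size is at least $2^{\,n-16\sqrt{n/\log n}}$.*

In leaf-first order, the bottom $k$ variables are processed first and produce $O(k^2)$ distinct floats. A sub-function records what the remaining multiplications do to each of these floats, which takes $O(k^2\log n)$ bits. This gives (a). For (b), we show that the single parameter $\theta$ can control all relevant rounding decisions, and we choose them so that the record identifies the assignment to the top variables.

Exponential growth does not need such a careful choice of $\theta$.

**Theorem 3 (typical case).** *Let $I$ be a compact parameter interval of positive length on which $p/q\notin\{2^k:k\in\mathbb Z\}$. There are constants $c,C>0$, depending on $I$, such that the following holds for all $n$, all $b\ge Cn^3$ and every gate order, with displacement $w$. If $\theta$ is uniform on $I$, then the size is at least $e^{cw^2/n}$ with probability at least $1-Ce^{-cw^2/n}$.*

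For leaf-first order and for almost all other orders, this is $2^{\Omega(n)}$ nodes. Finitely many admissible intervals cover all but an arbitrarily small part of the parameter range.

### 3.3 Explicit Instances at Low Precision

We now give gates for which the rounding errors can be written down exactly. Let $\beta>0$ be a multiple of $2\varepsilon$, and let $H\ge2$ and $r_0,r_1$ be integers, such that
$$\hat p_0=2^{-r_0}(1-\beta),\quad \hat p_1=2^{-r_1}(1+\beta),\quad H\le\frac{\varepsilon}{\beta^2}\le H+\frac45,\quad 20n\varepsilon\le\beta.\tag{2}$$
Up to a power of two, $y(a)$ equals the number $Y(a)$ that (1) produces with the factors $1-\beta$ and $1+\beta$. We view a word as a walk that starts at height 0. A letter 1 is an up-step $\mathsf U$ and a letter 0 is a down-step $\mathsf D$. The next lemma says that the rounding errors count how often the walk crosses a particular edge.

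**Lemma 1.** *Assume (2). Let $a$ be a non-empty word of length at most $n$ whose non-empty prefixes all end at heights in $[1,2H]$. If $a$ ends at height $h$ and contains $N$ steps from height $H+1$ to $H$, then*
$$Y(a)=1+h\beta+2\varepsilon\big(\max(h-H-1,0)-N\big).$$

*Proof.* The first step gives $1+\beta$ exactly. Suppose that $Y=1+h\beta+R\varepsilon$ has the stated form. Then $R$ is even and $|R|\le2n$. The next product is
$$Y(1\pm\beta)=\big[1+(h\pm1)\beta+R\varepsilon\big]\pm\zeta,\qquad \zeta=h\beta^2+R\varepsilon\beta .$$
By (2), $|R\varepsilon\beta|\le\beta^2/10$. The bracket is a float, and the floats around it lie in $(1,2)$ and have spacing $2\varepsilon$.

If $h\ge H+1$, then $\varepsilon<\zeta<3\varepsilon$, so $R$ changes by $\pm2$. If $h\le H$, then $R\le0$ and $0<\zeta\le\varepsilon$, so $R$ is unchanged unless there is a tie.

A tie requires $R=0$ and $H\beta^2=\varepsilon$. Then the dyadic number $\beta$ is a power of two, and hence a multiple of $4\varepsilon$. The bracket has an even significand, so $R$ is again unchanged. In all cases the formula is preserved. ∎

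**Theorem 4.** *Assume (2) and $n\ge3H$. In leaf-first order, the size is at least $2^{H-2}$, and at least $2^{H-1}$ if $H$ is odd.*

*Consequently, there is a constant $C$ such that for all $n\ge C$ and $b\ge3\log n+C$, some coin gives at least $2^{n/3-3}$ nodes and some rotation gives at least $2^{n/48-2}$ nodes.*

*Proof.* Let $m=\lfloor(H-1)/2\rfloor$. For $0\le i\le m$, the word $\mathsf U^{H-i}\mathsf D^i$ assigns the bottom $H$ variables and ends at height $H-2i\ge1$.

Take $z\in\{0,1\}^H$ with at most $m$ ones. Replace each 0 by $\mathsf{UD}$ and each 1 by $\mathsf{UU}$, and pad with $\mathsf{UDUD}\cdots$ to length $n-H$. This assigns the top variables. All resulting walks satisfy the hypothesis of Lemma 1.

If $z$ and $z'$ have different numbers of ones, their final heights differ, and so do their values. Suppose they have equally many ones. After the prefix $\mathsf U^{H-i}\mathsf D^i$, the count $N$ is the number of zeros of $z$ that are preceded by exactly $i$ ones, plus a contribution of the padding that is the same for $z$ and $z'$. These counts determine $z$. So distinct $z$ give distinct sub-functions. There are at least $2^{H-2}$ choices of $z$, and exactly $2^{H-1}$ if $H$ is odd.

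For the coin, take $H=\lfloor n/3\rfloor$, let $\beta$ be the largest multiple of $2\varepsilon$ with $\beta\le\sqrt{\varepsilon/H}$, and put $q=(1+\beta)/2$. Since $n^3\varepsilon\le2^{-C}$, we have $\varepsilon/\beta^2\le H+O(H^{3/2}\varepsilon^{1/2})$, and (2) holds.

For the rotation, choose an integer $r$ with $H=2^{4r+2-b}\in(n/48,n/3]$. Put $\beta=2^{-2r-1}$, so that $\varepsilon/\beta^2=H$, and let $\sin\theta=2^{-r}(1+\beta)$. Then $\cos^2\theta=(1-\beta)^2-5\beta^2-2\beta^3$. Hence $|\cos\theta-(1-\beta)|\le6\varepsilon/H<\varepsilon/2$, which gives $\hat p_0=1-\beta$. Again (2) holds. ∎

### 3.4 Parameter Suggestions

With $\delta=0$, Theorem 1(b) suggests a simple precaution: apply a layer of independent gates in the variable order.

For $\delta>0$, the heuristic $b>\log(1/\delta)$ is proposed in [2] to keep diagrams compact. The next result shows that the worst-case size is exponential in the number of missing bits. We assume that the leaf table holds only values from the current run, and that a value is only ever replaced by an existing leaf within distance $\delta$.

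**Corollary 1.** *Let $b\ge3\log n+C$ and $\delta>0$, and put $\ell=\log(1/\delta)-b$. For some coin, the leaf-first simulation creates a diagram with at least $2^{\min(n,\ell)/3-O(1)}$ nodes.*

*Proof.* Let $t=\min(n,\lfloor\ell\rfloor-2)$. We may assume $t\ge C$. Take the coin of Theorem 4 for $t$ variables. During the first $t$ gates, every non-zero value is at least $2^{-t-1}$. Distinct values thus differ by at least $2^{-t-1-b}>\delta$, and no merging occurs. The diagram after $t$ gates contains the diagram of Theorem 4. ∎

In particular, take $\delta\in O(2^{-n})$, as the stability result of [2] requires. Then every precision $b\ge3\log n+C$ that keeps all leaf-first diagrams polynomial satisfies $b\ge n-O(\log n)$.

## 4 Case Study

We apply Theorem 4 to IEEE double precision, where $b=53$. Let $q$ be the double nearest to the decimal number in Table 1, and let $p=1-q$, which is computed exactly. Then $\beta=2q-1$ is a multiple of $2\varepsilon$, and (2) holds with $n=3H$. All non-zero values exceed $2^{-334}$, so there is no underflow.

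**Table 1.** Numbers of nodes for $n$ coin tosses in double precision with $\delta=0$. The entries are proved bounds, not measurements.

| $q$ | $\varepsilon/\beta^2$ | $H$ | $n$ | exact | root-first | leaf-first |
|---|---|---|---|---|---|---|
| 0.500000001 | 27.75… | 27 | 81 | 3,403 | ≤ 551,368 | ≥ $2^{26}$ |
| 0.5000000005 | 111.02… | 111 | 333 | 55,945 | ≤ 37,259,704 | ≥ $2^{110}$ |

In both rows and both orders, every computed probability has relative error below $10^{-13}$.

## 5 Conclusion

*Summary.* Without a merging threshold, one layer of identical gates suffices to destroy the compression of a floating-point MTBDD, even though every entry is computed accurately. Root-first order always gives cubic size at most. At sufficiently high precision, leaf-first order gives exponential size for typical gates and $2^{\,n-\Theta(\sqrt{n/\log n})}$ nodes in the worst case.

*Future Work.* Theorems 2(b) and 3 need a precision that is polynomial in $n$. At logarithmic precision, we have proved exponential growth only for the gates of Sec. 3.3, and we do not know whether it is typical there. It is also open whether typical gates reach $2^{n-o(n)}$ nodes.

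## A Proofs

### A.1 Upper Bounds

Let $V_t=\{y(a):a\in\{0,1\}^t\}$. If $a$ has $j$ ones, then $y(a)/(\hat p_0^{\,t-j}\hat p_1^{\,j})$ lies between $(1-\varepsilon)^t$ and $(1-\varepsilon)^{-t}$. This leaves at most $2t+1$ floats for each $j$, so
$$|V_t|\le(t+1)(2t+1),\qquad \sum_{t=0}^n|V_t|\le(n+1)^3 .$$

**Proof of Theorem 1.** Part (a) is the bound on $|V_n|$. In root-first order, a sub-function at depth $t$ is determined by an element of $V_t$, which gives (b).

In leaf-first order, a sub-function at depth $t$ is determined by a composition $g$ of $t$ maps of the form $y\mapsto\mathrm{fl}(y\hat p_a)$. This map is monotone and satisfies $g(2y)=2g(y)$. Number the positive floats consecutively. Then $g$ is determined by $g(1)\in V_t$ and by its $2^{b-1}$ increments between the arguments 1 and 2. These increments are nonnegative integers with sum $2^{b-1}$, so there are at most $2^{2^b}$ choices for them. This gives (c). ∎

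**Proof of Theorem 2(a).** Let $k_0=\lfloor\frac13\sqrt{n/\log n}\rfloor$. A sub-function at depth $n-k$ is determined by a map $V_k\to V_n$. For $k\le k_0$, the number of such maps is at most $2^{(4/9+o(1))n}$. The smaller depths contribute fewer than $2^{n-k_0}$ nodes together. For large $n$, the total is at most $2^{n-k_0+1}$. ∎

### A.2 Phases

A word of length $t$ with $j$ ones *ends at the point* $(t,j)$, which lies on *level* $t$. Its exact value is $v_{t,j}=p^{t-j}q^j$. For $t\ge1$, define the integer $f_{t,j}\ge0$ and the real significand $\mu_{t,j}$ by
$$\mu_{t,j}=2^{b+f_{t,j}}v_{t,j}\in[2^{b-1},2^b).$$
The *phase* $\mu_{t,j}\bmod1$ describes the position of $v_{t,j}$ between the neighboring floats.

The phases are not independent, since $p+q=1$ or $p^2+q^2=1$. We therefore introduce *basis functions*. Those of level $t$ are $q^t$ for coins, and $q^t$ and $pq^{t-1}$ for rotations. Levels $1,\dots,n$ have $D\le2n$ basis functions in total. Let $X(\theta)\in\mathbb T^D$ have the coordinates $X_\chi=2^b\chi(\theta)\bmod1$, where $\chi$ ranges over the basis functions.

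Substituting $p=1-q$ or $p^2=1-q^2$ in $v_{t,j}$ shows that the phase equals $\Phi_{t,j}(X(\theta))$, where
$$\Phi_{t,j}(X)=2^{f_{t,j}}\big(\pm X_{\chi}+L_{t,j}(X)\big)\bmod 1.\tag{3}$$
Here $\chi=\chi(t,j)$ has level $t$, and $L_{t,j}$ is an integer linear form in the coordinates of lower levels. For fixed $f_{t,j}$, the map $\Phi_{t,j}$ is $2^{f_{t,j}+n}$-Lipschitz. Distances on $\mathbb T^D$ are taken in the maximum norm.

**Lemma 2.** *There is an absolute constant $C_0$ with the following property. Let $n\ge C_0$, $0<\gamma\le2^{-n}$ and $b\ge C_0n^2\log(1/\gamma)$. Let $\theta$ be uniform on a parameter interval $J$ of length at least $\gamma$. Then every measurable $G\subseteq\mathbb T^D$ satisfies*
$$\Pr[\operatorname{dist}(X(\theta),G)\le\gamma]\ge\operatorname{vol}(G)-\gamma^{3n}.$$

*Proof.* Let $F$ be a non-trivial integer combination of the basis functions. For coins, $F'$ is a non-zero integer polynomial of degree less than $n$. For rotations, $F'$ is a trigonometric polynomial of some degree $r\in[1,n]$, and its coefficient of $e^{\mathrm ir\theta}$ has modulus at least $2^{-r}$.

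Factor $F'$ as a polynomial in $\theta$ or $e^{\mathrm i\theta}$. For $0<\tau\le1$, this shows that $|F'|\ge2^{-n}\tau^{2n}$ outside $O(n)$ intervals of length $O(\tau)$. The rest of $J$ splits into $O(n)$ intervals on which $F'$ is monotone.

The first-derivative test [12, Ch. VIII] states that $\int e^{\mathrm i\phi}=O(1/\Lambda)$ over any interval on which $\phi'$ is monotone and $|\phi'|\ge\Lambda$. Taking $\tau=2^{-(b-n)/(2n+1)}$, we obtain
$$\big|\mathbb E\,e^{2\pi\mathrm i2^bF(\theta)}\big|=O\big(n(\tau+2^{n-b}\tau^{-2n})/\gamma\big)=O(n\tau/\gamma).\tag{4}$$

Let $M=\lceil\gamma^{-4}\rceil$, and let $g$ be the convolution of the indicator of $G$ with the probability density proportional to $\prod_\chi\cos^{2M}(\pi X_\chi)$. The normalizing constant is at most $(2M+1)^D\le\gamma^{-10n}$. The function $g$ takes values in $[0,1]$ and has integral $\operatorname{vol}(G)$. At distance more than $\gamma$ from $G$, it is at most $\gamma^{-10n}e^{-\pi^2M\gamma^2}\le\gamma^{3n}/2$.

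Moreover, $g$ is a trigonometric polynomial with at most $\gamma^{-10n}$ coefficients, each of modulus at most 1. For large $C_0$, (4) gives $\mathbb E\,g(X(\theta))\ge\operatorname{vol}(G)-\gamma^{3n}/2$. The claim follows. ∎

### A.3 The Worst Case

Assign an integer *threshold* $T_{t,j}\in[0,n]$ to each point with $1\le j\le t<n$. For words that start with 1, define a *counter* $N$ as follows. It is 0 after the first letter, and a letter 0 leaves it unchanged. A letter 1 read at the point $(t,j)$ increases it by one if $N\ge T_{t,j}$, and otherwise leaves it unchanged. Threshold 0 thus means "always", and threshold $n$ means "never".

**Lemma 3.** *Let $n\ge C$ and $b\ge Cn^3\log n$. For every choice of thresholds there is a $\theta$ with the following property. Two words of length $n$ that start with 1 have the same computed value if and only if they have the same number of ones and the same counter.*

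*Proof.* Put $\lambda=n^{-4}$ and $r=\lceil8\log n\rceil$. Let $J$ be the interval of parameters on which
$$\alpha:=2^rq\in[1+\lambda,\ 1+\lambda+n^{-8}].$$
It has length at least $2^{-2r}$, and on it $p=1-O(n^{-8})$. For $j\ge1$, we have $p^{t-j}\alpha^j\in[1+\lambda/2,\,1+2n\lambda]$. Hence $f_{t,j}=rj-1$ and $\mu_{t,j}=2^{b-1}p^{t-j}\alpha^j$. Also $f_{1,0}=0$.

*Choosing the phases.* For $j\ge1$, define the targets $\varphi_{t,j}=(j-1)/2+\lambda\psi_{t,j}$, where
$$\psi_{t,1}=0,\qquad\psi_{t+1,j+1}=\psi_{t,j}+\tfrac{j-1}2-T_{t,j}+\tfrac12 .$$
Note that $|\psi_{t,j}|\le2n^2$. Put also $\varphi_{1,0}=0$.

We construct $X^*\in\mathbb T^D$ level by level, so that each $\Phi_{t,j}(X^*)$ is within $2^{-r}$ of its target modulo 1. On level 1, we set all coordinates to 0. On a later level, (3) asks that the numbers $2^{r(j-1)}\cdot2^{r-1}X_\chi\bmod1$ be close to given values. The $j$-th requirement is met by choosing the $j$-th digit of $2^{r-1}X_\chi$ in base $2^r$.

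Apply Lemma 2 with $\gamma=2^{-(r+1)(n+1)}$ to the ball of radius $\gamma$ around $X^*$, whose volume exceeds $\gamma^{3n}$. This gives a $\theta\in J$ with $X(\theta)$ within $2\gamma$ of $X^*$. By the Lipschitz bound, there are integers $B_{t,j}$ such that
$$\mu_{t,j}=B_{t,j}+\varphi_{t,j}+O(n^{-8}).$$
The case $t=1$ shows that $\hat p_0$ and $\hat p_1$ have relative error $O(n^{-8}\varepsilon)$.

*Following the computation.* We claim that a word that starts with 1 and ends at $(t,j)$ with counter $N$ has the value $2^{1-b-rj}(B_{t,j}+N)$. This holds for $t=1$.

Append a letter, and mark quantities at the new point with a prime. Put $\alpha_0=p$ and $\alpha_1=\alpha$, so that $\mu'=\alpha_a\mu$ for the letter $a$. Before rounding, the new significand is
$$B'+\varphi'+\alpha_a(N-\varphi)+O(n^{-8}).$$
This is within $O(n)$ of $\mu'$, so it lies in $(2^{b-1},2^b)$ and is rounded to the nearest integer.

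For $a=0$, it equals $B'+N+O(n^{-2})$ and rounds to $B'+N$. For $a=1$, the definition of $\psi$ shows that it equals
$$B'+N+\tfrac12+\lambda\big(N-T_{t,j}+\tfrac12\big)+O(n^{-6}).$$
As $\lambda=n^{-4}$, this rounds to $B'+N+1$ if $N\ge T_{t,j}$, and to $B'+N$ otherwise. The claim follows. Values with different $j$ have different exponents, which completes the proof. ∎

**Proof of Theorem 2(b).** Let $K=\lceil5\sqrt{n/\log n}\,\rceil$ and $k=3K+1$. We choose thresholds for which all $2^{n-k}$ sub-functions at depth $n-k$ are distinct. This suffices, since $k\le16\sqrt{n/\log n}$ for large $n$.

*The bottom variables.* Use threshold 0 for letters $2,\dots,K+1$, and threshold $n$ for the next $2K$ letters. Let $i,N_0\in\{0,\dots,K\}$. Take a word that starts with 1, has $N_0$ ones in the first of these two groups, and has $K+i-N_0$ ones in the second. It ends at $(k,K+1+i)$ with counter $N_0$.

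*The top variables.* Split the remaining letters into consecutive windows $W_K,W_{K-1},\dots,W_1$, in this order, each of length at most $\ell=\lceil n/K\rceil$. Choose a bit $A_{t,j}$ for every point. For a letter of $W_s$ read at $(t,j)$, use threshold $s$ if $A_{t,j}=1$, and threshold $n$ otherwise.

Let $z$ be a word of length $n-k$ that is read starting from $(k,K+1+i)$. Let $m_s(z,i)$ be the number of its ones in $W_s$ that are read at points with $A_{t,j}=1$. A counter that starts at $N_0$ is unchanged in the windows with $s>N_0$, and counts these ones in the others. It therefore ends at
$$N_0+\sum_{s\le N_0}m_s(z,i).$$
By Lemma 3, the sub-function of $z$ determines all the numbers $m_s(z,i)$. It remains to choose $A$ such that these numbers determine $z$.

*Choosing $A$.* Let the bits be independent and fair. Suppose $z\ne z'$, and let $W_s$ be the first window in which they differ. For $i=0$, both words enter this window at the same point. Let $E$ and $E'$ be the sets of points in the window at which they read a 1. These sets differ on $d\ge1$ levels, and each has at most one point per level. We have
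$$m_s(z,i)-m_s(z',i)=\sum_{(t,j)\in E}A_{t,j+i}-\sum_{(t,j)\in E'}A_{t,j+i}.$$
As a vector indexed by $0\le i\le K$, this is a sum of $d$ independent vectors, one for each level on which $E$ and $E'$ differ.

Consider the characteristic function of one such vector at $\omega\in\mathbb T^{K+1}$. If only one of the sets has a point on that level, its modulus is $\prod_i|\cos\pi\omega_i|$. If both do, with second coordinates $j<j'$, its modulus is at most $\prod_i|\cos\pi(\omega_i-\omega_{i-(j'-j)})|$, where coordinates with negative index are 0. The substitution in the second case is unitriangular, so it preserves the measure on $\mathbb T^{K+1}$.

By Fourier inversion and Hölder's inequality, the difference vector vanishes with probability at most
$$\Big(\int_0^1|\cos\pi\omega|^d\,d\omega\Big)^{K+1}\le(d+1)^{-K/2}.$$

This event depends only on $(E\setminus E',E'\setminus E)$. There are at most $(n+1)^{3d}$ such pairs for a given $d$, and at most $n^24^\ell$ in total. The probability that any of these events occurs is thus at most
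$$\sum_{1\le d\le\sqrt K}(n+1)^{3d}\,2^{-K/2}+n^24^\ell K^{-K/4}.$$
The sum tends to 0. So does the last term, because $2\ell=(\frac25+o(1))\sqrt{n\log n}$, whereas $\frac K4\log K=(\frac58+o(1))\sqrt{n\log n}$. Hence a suitable $A$ exists. ∎

### A.4 The Typical Case

By (3), the phases on one level depend on at most two new coordinates, each multiplied by various powers of two. The next lemma shows that they still give concentration like independent variables.

**Lemma 4.** *Let $X$ be uniform on $\mathbb T$. Let $g_0,g_1,\dots$ be finitely many real functions on $\mathbb T$ with mean zero and total variations $\nu_0,\nu_1,\dots$. Then, for all real $\lambda$,*
$$\mathbb E\exp\Big(\lambda\sum_fg_f(2^fX)\Big)\le\exp\Big(2\lambda^2\sum_f\nu_f^2\Big).$$

*Proof.* Let $Y$ be the sum, and let $\mathcal G_r$ be the $\sigma$-algebra generated by $2^rX\bmod1$. These $\sigma$-algebras decrease with $r$. For $f\le r$, the variable $\mathbb E[g_f(2^fX)\mid\mathcal G_r]$ is an average of $g_f$ over $2^{r-f}$ equally spaced points. Its absolute value is thus at most $\nu_f2^{f-r}$. Terms with $f>r$ are $\mathcal G_{r+1}$-measurable.

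Hence, given $\mathcal G_{r+1}$, the difference $\mathbb E[Y\mid\mathcal G_r]-\mathbb E[Y\mid\mathcal G_{r+1}]$ has mean zero and lies in an interval of length $2B_r$, where $B_r=\sum_{f\le r}\nu_f2^{f-r}$. These differences sum to $Y$. Hoeffding's lemma gives the bound $\exp(\lambda^2\sum_rB_r^2/2)$, and Young's inequality gives $\sum_rB_r^2\le4\sum_f\nu_f^2$. ∎

**Proof of Theorem 3.** Constants may depend on $I$. We may assume that $n$ and $w$ are large, since otherwise the claim is trivial for large $C$.

*Step 1: the assignments.* Let $k$ attain the maximum in the definition of $w$. Call $x_1,\dots,x_k$ the top variables and the others the bottom variables. Then $w$ bottom variables are processed at times $\le k$, and $w$ top variables at times $>k$.

Group the latter into $m=\lfloor w/2\rfloor$ disjoint pairs that are consecutive in their processing order. For $z\in\{0,1\}^m$, set each pair to 01 or 10 according to the corresponding bit of $z$, and set all other top variables to 0. For $0\le i\le w$, set the first $i$ bottom variables processed to 1, and all other bottom variables to 0. Call the resulting word $a^{z,i}$.

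Let $z$ and $z'$ have Hamming distance at least $d=\lceil m/4\rceil$. The words $a^{z,i}$ and $a^{z',i}$ agree up to time $k$. At a time $t>k$, they are at points $(t,i+j_t)$ and $(t,i+j'_t)$, where $j_t,j'_t$ do not depend on $i$. We have $j_n=j'_n$, and $|j_t-j_t'|=1$ for all $t$ in some set $Q$ of $d$ times.

*Step 2: an idealized model.* Fix $\theta_0\in I$. Take the exponents $f_{t,j}$ and the numbers $u_{t,j}=2^b/\mu_{t,j}\in(1,2]$ at $\theta_0$. Let $X$ be uniform on $\mathbb T^D$, define the phases by (3), and put $s(x)=\lfloor x+\frac12\rfloor-x$.

Let $\rho_a=u_{1,a}s(\Phi_{1,a})$ for $a\in\{0,1\}$. For a word $a$, put $\xi_1=\rho_{a_1}$. For $t\ge2$, put
$$\xi_t=\xi_{t-1}+\rho_{a_t}+\eta_t,\qquad\eta_t=u\,s\Big(\Phi+\frac{\xi_{t-1}+\rho_{a_t}}u\Big),\tag{5}$$
where $u$ and $\Phi$ belong to the point reached after $t$ letters. Step 4 will show that $\varepsilon\xi_t$ models the relative error of the computed value.

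Let $\mathcal F_t$ be generated by the coordinates of $X$ of levels at most $t$. Given $\mathcal F_{t-1}$, the variable $\eta_t$ is uniform on $[-u/2,u/2]$. It is a function of $2^fX_\chi$ with total variation at most 4, where $\chi$ has level $t$.

On $I$, the number $\log(p/q)$ stays away from the integers. This has two consequences, for some constants $\kappa\in(0,1)$ and $L$:

- $|u_{t,j}-u_{t,j+1}|\ge4\kappa$ for all $t$ and $j$;
- on each level, at most $L$ points have the same exponent $f$.

*Step 3: separating two assignments.* For $z,z'$ as in Step 1, we claim that
$$\Pr\big[\xi_n(a^{z,i})=\xi_n(a^{z',i})\text{ for all }i\big]\le e^{-c'w^2/n}\tag{6}$$
for a constant $c'>0$.

Fix $i$, and use primes for quantities that belong to $a^{z',i}$. For $t>k$, let $\Delta_t=\eta_t-\eta'_t$ and $S_t=\Delta_{k+1}+\dots+\Delta_t$, with $S_k=0$. Both words have equally many ones, so $S_n=\xi_n-\xi_n'$. For $t\in Q$, let
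$$Z_t=\operatorname{sign}(u-u')\big[(|\eta_t|-u/4)-(|\eta_t'|-u'/4)\big].$$
Then $Z_t$ has conditional mean zero, and $|\Delta_t|\ge Z_t+\kappa$. It follows that
$$\Delta_t^2\ge2\kappa|\Delta_t|-\kappa^2\ge2\kappa Z_t+\kappa^2.$$

Let $\tau$ be the first time with $|S_t|\ge\sqrt d$, or $\tau=n$ if there is none. Define
$$M_i=\sum_{t>k}2S_{\min(t-1,\tau)}\Delta_t+\sum_{t\in Q,\ t\le\tau}2\kappa Z_t .$$
The first sum equals $S_\tau^2-\sum_{k<t\le\tau}\Delta_t^2+2S_\tau(S_n-S_\tau)$. If $S_n=0$, we thus get
$$M_i\le-S_\tau^2-\kappa^2|Q\cap[1,\tau]|\le-\kappa^2d,$$
because either $|S_\tau|\ge\sqrt d$ or $\tau=n$. So the event in (6) implies $\sum_iM_i\le-\kappa^2dw$.

Condition on $\mathcal F_{t-1}$, and consider the contribution of time $t$ to $\sum_iM_i$. It is a sum of $2(w+1)$ mean-zero terms, one for each word. Each term is a function of some $2^fX_\chi$ and has total variation $O(\sqrt d)$, since $|S_{\min(t-1,\tau)}|\le\sqrt d+2$. At most two of the words visit any point of level $t$, so at most $2L$ terms share an exponent $f$.

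The coordinates of level $t$ are independent. By Lemma 4, the conditional moment generating function of this contribution is at most $\exp(O(\lambda^2wd))$. Multiplying over all times gives
$$\mathbb E\exp\Big(-\lambda\sum_iM_i\Big)\le\exp\big(O(\lambda^2nwd)\big).$$
Markov's inequality with the best $\lambda$ bounds the probability in (6) by $\exp(-\Omega(dw/n))$. As $d\ge w/16$, this proves (6).

By the Gilbert–Varshamov bound, there are at least $2^{m/6}$ words $z$ at pairwise distance at least $d$. For a small constant $c\le c'/3$, select $\lceil e^{cw^2/n}\rceil$ of them. Let $G$ be the set of all $X$ such that:

- no two selected words satisfy the event in (6);
- for all words of length at most $n$, each argument of $s$ is at distance at least $2^{-3n}$ from $\mathbb Z+\frac12$.

Each of these fewer than $2^{n+1}$ arguments is uniform modulo 1. A union bound gives
$$\operatorname{vol}(G)\ge1-2e^{-cw^2/n}-O(2^{-2n}).$$

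*Step 4: back to floating-point arithmetic.* Let $\gamma=2^{-C_1n}$ for a large constant $C_1$. Partition $I$ into intervals $J$ with lengths in $[\gamma,2\gamma]$. Call $J$ *regular* if all functions $\log v_{t,j}$ with $t\ge1$ stay at distance at least $2^{-4n}$ from the integers on $J$.

On $I$, each of these $O(n^2)$ functions has values and derivative of size $O(n)$, and second derivative at most $-1$. It is therefore within $2^{1-4n}$ of a given integer only on a set of measure $O(2^{-2n})$. Hence the irregular intervals have total length $O(n^32^{-2n})$.

Let $J$ be regular, choose $\theta_0\in J$, and let $G$ be the corresponding set from Step 3. The exponents $f_{t,j}=O(n)$ are constant on $J$. Suppose that $\theta\in J$ and that $X(\theta)$ is within $\gamma$ of some $X\in G$. For large $C_1$, the true values of $u_{t,j}$ and of the phases are then within $2^{-4n}$ of those in the model at $X$.

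Write the computed values as $v_{t,j}(1+\varepsilon\tilde\xi_t)$, and the stored gate entries as $v_{1,a}(1+\varepsilon\tilde\rho_a)$. We have $\tilde\xi_t=O(n)$. By regularity, every product therefore has the same exponent as its exact value. In the absence of ties, $\tilde\xi_t$ obeys (5) with the true $u$ and $\Phi$, and with $\xi_{t-1}+\rho_{a_t}$ replaced by
$$\tilde\xi_{t-1}+\tilde\rho_{a_t}+\varepsilon\tilde\xi_{t-1}\tilde\rho_{a_t}.$$

We show by induction that $|\tilde\xi_t-\xi_t|=O(n2^{-4n})$, with a constant independent of $t$. Represent corresponding phases by nearby real numbers. In both recurrences, the new value is $u(R-\Phi)$, where $R$ is the integer nearest to the argument of $s$. The two arguments differ by $O(n2^{-4n})<2^{-3n}$. By the definition of $G$, no tie occurs and the two integers $R$ agree. Since $R-\Phi=O(n)$, the new values differ by $O(n2^{-4n})$, regardless of the previous difference. The same argument applies to $\tilde\rho_a$ and starts the induction.

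Two distinct model values at the same endpoint differ by a non-zero multiple of $u>1$. The corresponding computed values are therefore distinct too. So the selected words $z$ give pairwise distinct sub-functions at depth $k$.

Finally, for $b\ge Cn^3$, Lemma 2 shows that this happens for a fraction at least $\operatorname{vol}(G)-\gamma^{3n}$ of every regular interval. Since $w\le n/2$ and $c$ is small, the total failure probability is $O(e^{-cw^2/n})$. ∎
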